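# How Far Can Strategy Logic Be Approximated? Three-Valued Verification of Prenex Sentences in Elementary Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Model checking Strategy Logic is non-elementary. Three-valued abstraction tries to avoid this cost by allowing the answer "undefined". We study what such a method can guarantee in elementary time. We consider prenex sentences over finite-valued LTL goals, under perfect information and perfect recall, with no bound on the number of agents or on quantifier alternation.

Fix disjoint sets $Y$ and $N$ of outcome vectors. The task is to distinguish instances where the existential player forces $Y$ from instances where the universal player forces $N$. We prove that it is in 2ExpTime if a conjunction or disjunction of two single-goal conditions separates $Y$ from $N$, and Tower-complete otherwise. For example, for every $k\ge3$, no elementary algorithm distinguishes "all $k$ goals can be achieved" from "at most two can". We also give a sound three-valued abstraction, computable in 2ExpTime, that offers every guarantee of this form offered by any sound elementary-time verifier.

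## 1 Introduction

Logics for strategic reasoning describe what agents can achieve when they interact. In ATL\* [1], a coalition pursues one temporal goal against the other agents. Strategy Logic (SL) [7, 15] names strategies by variables, so that one strategy can be tested in several plays. This lets SL express equilibria, dominance and best responses.

The cost is a non-elementary model checking problem [15], which remains Tower-complete for Boolean combinations of goals [4]. One response is to restrict the syntax. Belardinelli, Ferrando, Jamroga, Malvone and Murano [3] propose a different one: keep the whole logic, cluster the states of the model, and let the verifier answer true ($\top$), false ($\bot$) or undefined ($\mathbf u$). They measure experimentally how often the answer is defined.

A verifier that always answers $\mathbf u$ is sound and fast, so the method needs a guarantee of precision. A natural one is that the verifier be conclusive whenever the specification holds with a margin. Suppose that the specification asks for three goals out of a thousand, and that all thousand can be achieved. Can a scalable verifier be sure to notice? Worst-case hardness of exact model checking does not answer this question, since the hard instances might all be borderline.

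**Our Contribution.** We settle the question for all margins that are expressed as sets of outcomes.

1. We classify the resulting gap problems (Theorem 3.3). A gap can be decided in elementary time exactly when a conjunction or disjunction of two single-goal conditions fits inside it. All other gaps are Tower-complete. In particular, the answer to the question above is no.
2. We define a three-valued abstraction and prove it sound (Section 4). For two Boolean goals and $d$ quantifiers it uses $d+4$ abstract values, and it is exact when no states are merged. The resulting verifier runs in 2ExpTime and gives every margin guarantee that any sound elementary-time verifier gives (Theorem 3.5). This holds even if the competing verifier is handed the best clustering of states for each instance.
3. We derive consequences for counting goals, for turn-based games, and for the three-valued semantics of [3] (Section 6).

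The upper bounds concern prenex sentences without nested quantifiers. The lower bounds use only reachability goals, but they need unboundedly many agents and quantifier alternations. We do not classify other kinds of guarantee, such as those based on reordering the quantifiers.

**Related Work.** Three-valued model checking goes back to [6], and its use for SL to [3]. Our abstract transitions are in the tradition of hyper-transitions and game abstractions [8, 19]. Two claims of [3] need correction, so we rely on neither. Its preservation theorem fails for two goals (Example 4.1). Its remark that complexity bounds for fragments carry over to the three-valued semantics fails for one goal (Corollary 6.4). The first failure comes from the known sensitivity of state-based strategies to bisimulation [10].

One-goal SL is 2ExpTime-complete [15]. The same bound was stated for arbitrary conjunctions and disjunctions of goals in [16]. Gardy, Bouyer and Markey [9] observed that the argument there computes a different, "timeline" semantics, and they proved the bound for a larger fragment under that semantics. We use the standard semantics. To our knowledge, earlier lower bounds for SL concern exact verdicts and let the number of goals grow with the input.

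The idea of classifying gap problems by what can be sandwiched in the gap comes from promise constraint satisfaction [2, 5]. Our reduction starts from the theory of finite types [12, 14, 20]. Its alphabet-reduction step resembles the use of set systems in arc colouring [11].

## 2 Reasoning about Strategies

### 2.1 Syntax

Fix finite sets $Ag$ of agents and $AP$ of atoms. A *prefix* is a word $\wp=Q_1x_1\cdots Q_dx_d$ with $Q_j\in\{\exists,\forall\}$ and distinct variables $x_j$. A *binding* $\flat$ maps each agent to one of these variables. As usual in SL, agents may share a variable.

**Definition 2.1 (Goals and sentences).** A *goal* is an expression $g=\flat(\psi_1,\dots,\psi_m)$, where the $\psi_\alpha$ are LTL formulas. Its *outcome set* is $\{0,\dots,m\}$. It is *Boolean* if $m=1$. Let $g_1,\dots,g_k$ be goals with outcome sets $O_1,\dots,O_k$, and let $O=O_1\times\dots\times O_k$. A *connective* is a set $R\subseteq O$, and a *sentence* is an expression $\wp\,R(g_1,\dots,g_k)$.

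### 2.2 Two-valued Semantics

A *concurrent game structure* (CGS) $G$ consists of finite sets $St$ of states and $Act$ of actions, an initial state $s_0$, a transition function $\tau:St\times Act^{Ag}\to St$ given as a table, and a labelling of states by sets of atoms. A *track* is a finite sequence of successive states starting at $s_0$, and a *path* is an infinite one. The tracks form a tree. A *strategy* maps tracks to actions.

Once every variable has a strategy, each binding determines one path, called its *play*. The *outcome* of $\flat(\psi_1,\dots,\psi_m)$ is the largest $\alpha$ such that the play of $\flat$ satisfies $\psi_\alpha$, or $0$ if there is none.

**Definition 2.2 (Satisfaction).** $G\models\wp R(\bar g)$ if the statement "the vector of outcomes lies in $R$" holds when its variables are quantified over strategies according to $\wp$.

A condition on the outcome of one goal is an LTL property of its play. Our sentences are therefore the unnested Boolean-goal sentences of [15], with their standard semantics.

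We view evaluation as a game in which Eloise chooses the existential strategies and Abelard the universal ones. Each choice is a whole strategy, made with knowledge of all earlier choices. Eloise *forces* $Y$ if $G\models\wp Y(\bar g)$. Abelard *forces* $N$ if $G\not\models\wp(O\setminus N)(\bar g)$.

Tower is the class of problems solvable in time bounded by a tower of exponentials of elementary height [18]. Tower-hardness refers to elementary many-one reductions. No Tower-hard problem has an elementary algorithm.

**Theorem 2.3 ([15]).** *Model checking SL is in Tower. For sentences with one Boolean goal it is 2ExpTime-complete.*

## 3 Three-Valued Verification

### 3.1 Three-Valued Connectives

**Definition 3.1 (Gap problem).** A *three-valued connective* is a pair $(Y,N)$ of disjoint subsets of $O$. The input to $\mathrm{Gap}(Y,N)$ consists of a CGS, a prefix, and goals with outcome sets $O_1,\dots,O_k$. It is promised that Eloise forces $Y$ or Abelard forces $N$, and the task is to decide which.

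**Definition 3.2 (Pair condition).** A *pair condition* is a set of the form
$$\{o\in O: o_i\in A\text{ and }o_j\in B\}\quad\text{or}\quad\{o\in O: o_i\in A\text{ or }o_j\in B\},$$
where possibly $i=j$. The connective $(Y,N)$ is *separable* if some pair condition contains $Y$ and is disjoint from $N$.

**Theorem 3.3 (Classification).** *Fix a three-valued connective $(Y,N)$. If it is separable, then $\mathrm{Gap}(Y,N)$ is in 2ExpTime. Otherwise $\mathrm{Gap}(Y,N)$ is Tower-complete.*

We prove the upper bound in Section 4 and the lower bound in Section 5. Membership in Tower follows from Theorem 2.3.

### 3.2 Verifiers and Guarantees

**Definition 3.4 (Verifier).** A *verifier* is an algorithm that takes a CGS $G$, an equivalence relation $\approx$ on its states and a sentence $\varphi$, and returns $\top$, $\bot$ or $\mathbf u$. It is *sound* if $\top$ implies $G\models\varphi$ and $\bot$ implies $G\not\models\varphi$.

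Fix a connective $R$ and a set $Y\subseteq R$. The verifier *guarantees $Y$ for $R$* if, whenever $\varphi=\wp R(\bar g)$ and Eloise forces $Y$, it returns $\top$ for at least one $\approx$. For $N\subseteq O\setminus R$, it *guarantees $N$ against $R$* if, whenever Abelard forces $N$, it returns $\bot$ for at least one $\approx$.

The words "for at least one $\approx$" model an ideal domain expert. The verifier may use $\approx$ in any way, or ignore it.

**Theorem 3.5 (Optimality).** *There is a sound verifier that runs in doubly exponential time and provides every guarantee, in the sense of Definition 3.4, that is provided by some sound elementary-time verifier.*

The proof is at the end of Section 5.

## 4 Three-valued Abstraction for SL

Evaluating the sentence on a quotient of the model is not sound.

**Example 4.1.** There are two agents $a,b$ and two actions $0,1$. At $s_0$, action $\alpha$ of $b$ leads to $t_\alpha$. At $t_0$ and $t_1$, action $\alpha$ of $a$ leads to an absorbing state $e_\alpha$. The atom $p$ holds only at $e_1$. Consider
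$$\forall x\,\forall y\,\forall y'\ \big[(a,x)(b,y)\,XXp\ \lor\ (a,x)(b,y')\,XX\neg p\big].$$
This sentence is false: let $x$ play $\alpha$ at $t_\alpha$, and let $y$ and $y'$ lead to $t_0$ and $t_1$. Now merge $t_0$ with $t_1$. The abstraction of [3] is then an ordinary CGS in which the two plays coincide, so the sentence evaluates to $\top$.

An abstract value must therefore record which quantifier still controls the outcome of a subgame. Until Definition 4.7, fix a prefix $\wp$ and two Boolean goals $\flat_1\psi_1$ and $\flat_2\psi_2$. For a path $\pi$, let $out(\pi)\in\{00,01,10,11\}$ list the truth values of $\psi_1$ and $\psi_2$ on $\pi$.

### 4.1 Abstract Values

Let $D_d=\{00,01,10,11\}$ with the product order. Obtain $D_{j-1}$ from $D_j$ by adding an element $m_j$:

- If $Q_j=\exists$, place $m_j$ above $10$ and $01$, and below every other element that is above both.
- If $Q_j=\forall$, place $m_j$ below $10$ and $01$, and above every other element that is below both.

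Each $D_j$ is a lattice consisting of a lower chain, the incomparable pair $10,01$, and an upper chain. The lattice $D_0$ has $d+4$ elements.

For nonempty $T\subseteq D_j$, let $\bigoplus_jT$ be the join of $T$ in $D_{j-1}$ if $Q_j=\exists$, and its meet if $Q_j=\forall$. Put $res_j(m_j)=\{10,01\}$ and $res_j(t)=\{t\}$ for $t\in D_j$. Then $t=\bigoplus_jres_j(t)$ for every $t\in D_{j-1}$. If $Q_j=\exists$ and $u\in D_j$, then
$$u\le\textstyle\bigoplus_jT\iff u\le t\text{ for some }t\in T.\tag{1}$$
Indeed, either $T$ has a maximum, or its maximal elements are $10$ and $01$. Throughout this section, the case $Q_j=\forall$ is dual.

Let $val_d(f_1,\dots,f_d)$ be the pair of outcomes under the strategies $f_1,\dots,f_d$, and let
$$val_{j-1}(f_1,\dots,f_{j-1})=\textstyle\bigoplus_j\{val_j(f_1,\dots,f_{j-1},f): f\text{ a strategy}\}.$$
A join is $11$ only if one of its arguments is $11$, and dually for meets and $00$. Induction on the prefix gives
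$$G\models\wp(\flat_1\psi_1\land\flat_2\psi_2)\iff val_0=11,\qquad G\models\wp(\flat_1\psi_1\lor\flat_2\psi_2)\iff val_0\ne00.\tag{2}$$

Next we define one-step functions. Let $s$ be a state, let $\bar\alpha\in Act^j$, and let $\nu$ map the successors of $s$ to $D_j$. For $j=d$, the $i$-th bit of $F^d_{s,\bar\alpha}(\nu)$ is the $i$-th bit of $\nu(c_i)$, where $c_i$ is the successor of $s$ under $\flat_i$ when the variables play $\bar\alpha$. The other levels are given by
$$F^{j-1}_{s,\bar\alpha}(\nu)=\textstyle\bigoplus_j\{F^j_{s,\bar\alpha\alpha}(\nu'):\alpha\in Act,\ \nu'(c)\in res_j(\nu(c))\text{ for all }c\}.$$

The following predicates on $D_j$ are its *cuts*:

- the *bit cuts* $\beta_1$: "$t\ge10$" and $\beta_2$: "$t\ge01$", both of rank $0$;
- for each $j<\ell\le d$, one cut of rank $\ell$, namely "$t>m_\ell$" if $Q_\ell=\exists$ and "$t\ge m_\ell$" if $Q_\ell=\forall$.

For each cut $\theta$ there is a least element $\theta^+$ that passes it and a greatest element $\theta^-$ that fails it. Of any two cuts one implies the other, except for the pair $\beta_1,\beta_2$. Moreover, $t\le t'$ iff $t'$ passes every cut that $t$ passes.

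For $j\le\ell\le d$, write $t\sqsubseteq_\ell t'$ if $t'$ passes every cut of rank at most $\ell$ that $t$ passes. Thus $\sqsubseteq_d$ is $\le$. Define $\sqsubseteq_{\beta_i}$ in the same way from the single cut $\beta_i$.

**Lemma 4.2 (Monotonicity).** *Each $F^j_{s,\bar\alpha}$ is monotone for $\sqsubseteq_{\beta_1}$, for $\sqsubseteq_{\beta_2}$, and for $\sqsubseteq_\ell$ with $j\le\ell\le d$.*

*Proof.* We use downward induction on $j$. On $D_j$, the preorder $\sqsubseteq_j$ is the intersection of the two bit preorders, so it needs no separate argument. The case $j=d$ is then immediate.

Let $Q_j=\exists$, and let $\sqsubseteq$ be a bit preorder or $\sqsubseteq_\ell$ with $\ell\ge j$. We claim that, for nonempty $T,T'\subseteq D_j$,
$$\textstyle\bigoplus_jT\sqsubseteq\bigoplus_jT'\iff\text{for each }t\in T\text{ there is }t'\in T'\text{ with }t\sqsubseteq t'.\tag{3}$$
For a bit preorder this follows from (1). For $\sqsubseteq_\ell$, let $\kappa$ send each $m_i$ with $i>\ell$ to $11$ if $Q_i=\exists$ and to $00$ if $Q_i=\forall$, and fix all other elements. Then $t\sqsubseteq_\ell t'$ iff $\kappa(t)\le\kappa(t')$. The map $\kappa$ is monotone, maps $D_j$ into itself and commutes with $\bigoplus_j$. So (3) again follows from (1).

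Now let $\nu\sqsubseteq\tilde\nu$ pointwise. By (3), applied at each successor, every resolution $\nu'$ of $\nu$ is $\sqsubseteq$ some resolution of $\tilde\nu$. By induction, every term in the join defining $F^{j-1}_{s,\bar\alpha}(\nu)$ is $\sqsubseteq$ some term in the join defining $F^{j-1}_{s,\bar\alpha}(\tilde\nu)$. One more application of (3) finishes the proof. ∎

### 4.2 Certificates

Fix $j$ and strategies $\bar f=(f_1,\dots,f_j)$. For a track $\rho$, write $F_\rho=F^j_{last(\rho),\bar f(\rho)}$. We regard it as a function of values attached to the children of $\rho$.

**Definition 4.3 (Certificate).** A *lower certificate* for $\bar f$ is a map $\lambda$ from tracks to $D_j$ such that:

1. $\lambda(\rho)\le F_\rho(\lambda)$ for every track $\rho$;
2. for every path $\pi$, we have $\lambda(\rho)\le out(\pi)$ for all sufficiently long prefixes $\rho$ of $\pi$.

An *upper certificate* satisfies the reverse inequalities. The *value* of a certificate is its value at the root.

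By monotonicity, lower certificates are closed under pointwise joins, and upper certificates under pointwise meets.

**Lemma 4.4.** *(a) The value of a lower certificate is at most the value of any upper certificate. (b) Some element of $D_j$ is the value of both a lower and an upper certificate.*

*Proof.* (a) Let $\lambda$ be a lower and $\mu$ an upper certificate. If $\lambda\le\mu$ at all children of $\rho$, then $\lambda(\rho)\le F_\rho(\lambda)\le F_\rho(\mu)\le\mu(\rho)$. Hence, if $\lambda\not\le\mu$ at the root, then $\lambda\not\le\mu$ along a whole path $\pi$. But eventually $\lambda\le out(\pi)\le\mu$ along $\pi$, a contradiction.

(b) Write $\theta'\preceq\theta$ if $\theta'=\theta$ or $\theta'$ has smaller rank. Consider the following game on positions $(\rho,\theta)$. Prover proposes values $\nu$ for the children of $\rho$ such that $F_\rho(\nu)$ passes $\theta$. Refuter moves to a position $(c,\theta')$, where $c$ is a child of $\rho$, $\theta'\preceq\theta$, and $\nu(c)$ passes $\theta'$. A player who cannot move loses.

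An infinite run follows a path $\pi$, and its cut is eventually constant. Prover wins it iff $out(\pi)$ passes that cut. This condition is Borel, so the game is determined [13].

Fix a cut $\theta_0$ and a winning strategy from $(s_0,\theta_0)$, for whichever player has one. We attach to each track a set of finite runs that end there and follow the strategy. The root gets the trivial run. For a child $c$ of $\rho$, let $C(c)$ be the set of cuts $\theta'$ such that some run attached to $\rho$ has a one-round extension to $(c,\theta')$ that follows the strategy. Keep the strongest cuts in $C(c)$ if the winner is Prover, and the weakest if the winner is Refuter. Attach to $c$ one such extension for each kept cut.

Each track thus carries either a single cut of positive rank or a set of bit cuts, possibly empty. Ranks do not increase along runs, and a bit cut leads only to itself. So along any path $\pi$ the set of attached cuts is eventually constant. Each cut in the limit set is the final cut of an infinite run along $\pi$ that follows the strategy.

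*Suppose Prover wins.* Let $\lambda(\rho)$ be the join of $\theta^+$ over the cuts $\theta$ attached to $\rho$, or $00$ if there are none. Then $\lambda(c)$ passes every cut in $C(c)$. Let $\theta$ be attached to $\rho$, and let $\nu$ be Prover's proposal in the corresponding run. Every cut $\theta'\preceq\theta$ passed by $\nu(c)$ lies in $C(c)$, so $\lambda(c)$ passes it. By Lemma 4.2, $F_\rho(\lambda)$ passes $\theta$. This gives condition 1. Condition 2 holds because $out(\pi)$ passes all limit cuts. So $\lambda$ is a lower certificate of value $\theta_0^+$.

*Suppose Refuter wins.* Let $\mu(\rho)$ be the meet of $\theta^-$ over the attached cuts, or $11$ if there are none. Then $\mu(c)$ fails every cut in $C(c)$. If $F_\rho(\mu)$ passed a cut attached to $\rho$, then $\mu$ would be a legal proposal. Refuter's answer would give a cut in $C(c)$ passed by $\mu(c)$, which is impossible. Hence $F_\rho(\mu)\le\mu(\rho)$. Also, $out(\pi)$ fails all limit cuts. So $\mu$ is an upper certificate of value $\theta_0^-$.

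Let $t$ be the join of $\theta^+$ over the cuts won by Prover at the root. Let $t'$ be the meet of $\theta^-$ over those won by Refuter. These are values of a lower and an upper certificate, so $t\le t'$ by (a). A cut passed by $t'$ is not won by Refuter, so it is passed by $t$. Hence $t=t'$. ∎

**Theorem 4.5.** *For all $j$ and $\bar f=(f_1,\dots,f_j)$, the element $val_j(\bar f)$ is the value of both a lower and an upper certificate for $\bar f$.*

*Proof.* We use downward induction on $j$.

*Base ($j=d$).* Let the $i$-th bit of $\lambda(\rho)$ be $1$ iff $\rho$ is a prefix of the play of $\flat_i$ and that play satisfies $\psi_i$. Every other path eventually leaves this play, so $\lambda$ is a lower certificate of value $val_d(\bar f)$. The upper certificate is dual.

*Step from $j$ to $j-1$, with $Q_j=\exists$.* Fix $\bar f=(f_1,\dots,f_{j-1})$. Let $t$ be the element given by Lemma 4.4(b) for $\bar f$. We show that $t=val_{j-1}(\bar f)$.

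For any strategy $f$, a lower certificate for $(\bar f,f)$ takes values in $D_j$, so it is its own resolution. It is therefore a lower certificate for $\bar f$. By induction and Lemma 4.4(a), $val_j(\bar f,f)\le t$. Hence $val_{j-1}(\bar f)\le t$.

Conversely, let $\lambda$ be a lower certificate for $\bar f$ of value $t$, and let $u\in res_j(t)$. We construct, from the root down, a strategy $f$ and values $\lambda'(\rho)\in res_j(\lambda(\rho))$, starting with $\lambda'(s_0)=u$. At a track $\rho$ we have $\lambda'(\rho)\le\lambda(\rho)\le F_\rho(\lambda)$. By (1), there are an action $\alpha$ and a resolution $\nu'$ of $\lambda$ on the children of $\rho$ such that
$$\lambda'(\rho)\le F^j_{last(\rho),\bar f(\rho)\alpha}(\nu').$$
Set $f(\rho)=\alpha$, and let $\lambda'$ equal $\nu'$ on the children.

Since $\lambda'\le\lambda$, condition 2 is inherited. So $\lambda'$ is a lower certificate for $(\bar f,f)$. By induction and Lemma 4.4(a), $u\le val_j(\bar f,f)\le val_{j-1}(\bar f)$. Taking the join over $u$ gives $t\le val_{j-1}(\bar f)$. ∎

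### 4.3 The Abstraction

Let $\approx$ be an equivalence relation on $St$, and write $[s]$ for the class of $s$. The abstract states are the classes. There is an edge $C\to C'$ if some state of $C$ has a successor in $C'$. For a map $\nu$ from the successors of $C$ to $D_0$, define the tables
$$F^-_C(\nu)=\bigwedge_{s\in C}F^0_s\big(c\mapsto\nu([c])\big),\qquad F^+_C(\nu)=\bigvee_{s\in C}F^0_s\big(c\mapsto\nu([c])\big).$$

Put $\psi_1$ and $\psi_2$ in negation normal form. On an abstract path, define $out^-$ by counting a literal as true at $C$ when it holds at all states of $C$. Define $out^+$ by counting it as true when it holds at some state of $C$.

Let $v^-$ be the greatest value of a lower certificate on the tree of abstract tracks, using $F^-$ and $out^-$. Let $v^+$ be the least value of an upper certificate, using $F^+$ and $out^+$.

**Theorem 4.6 (Preservation).** *We have $v^-\le val_0\le v^+$, with equalities when $\approx$ is the identity. Both bounds are computable in doubly exponential time.*

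*Proof.* Given an abstract lower certificate, label each concrete track with the value of its image. We have $F^-_{[s]}(\nu)\le F^0_s(c\mapsto\nu([c]))$ and $out^-([\pi])\le out(\pi)$. So the result is a concrete lower certificate. Theorem 4.5 and Lemma 4.4(a) give $v^-\le val_0$. The bound for $v^+$ is dual. For the identity relation, the equalities follow from Theorem 4.5.

The tables are computed from their recursive definition in exponential time. An abstract lower certificate of value $t_0$ is the same thing as a winning strategy for Prover in the following game from $([s_0],t_0)$. At $(C,t)$, she picks $\nu$ with $t\le F^-_C(\nu)$. Refuter then picks a successor $C'$, and the game continues at $(C',\nu(C'))$. Prover's objective is
$$\bigwedge_{o\in D_d}\big(out^-=o\ \to\ FG\,(t\le o)\big).$$
This is an LTL objective of polynomial size on an arena of exponential size. By the standard reduction to parity games [17], it is solved in doubly exponential time. The computation of $v^+$ is dual. ∎

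Once the tables have been built, the computation no longer refers to the concrete model.

We now return to an arbitrary sentence $\wp R(g_1,\dots,g_k)$. A pair condition $S$ yields two Boolean goals, "$g_i\in A$" and "$g_j\in B$", and hence two bounds $v^-$ and $v^+$. A conjunctive $S$ is *proved* if $v^-=11$ and *refuted* if $v^+\ne11$. A disjunctive $S$ is *proved* if $v^-\ne00$ and *refuted* if $v^+=00$.

**Definition 4.7 (Pair verifier).** Return $\top$ if some pair condition $S\subseteq R$ is proved. Return $\bot$ if some pair condition $S\supseteq R$ is refuted. Otherwise return $\mathbf u$.

**Corollary 4.8.** *The pair verifier is sound and runs in doubly exponential time. If $\approx$ is the identity, a pair condition $S$ is proved when Eloise forces $S$, and refuted otherwise.*

*Proof.* Combine (2) with Theorem 4.6. There are only exponentially many pair conditions. ∎

This proves the upper bound in Theorem 3.3: it suffices to evaluate a pair condition that separates $Y$ from $N$.

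## 5 Hardness of Approximation

We first obtain hardness for games played on independent boards. We then reduce these to two boards with three labels each. Finally, we combine many copies of such a game to span any inseparable gap.

### 5.1 Board Games

A *board* is a finite rooted directed graph whose terminal vertices carry labels. A *board game* consists of finitely many boards and a sequence of *rounds*. Each round belongs to Eloise or to Abelard, and each non-terminal vertex is assigned to a round.

In each round, its player chooses a perfect-recall strategy for the vertices of that round on every board, knowing all earlier choices. After the last round, each board has one play. A player *forces* a set of label tuples if he or she can ensure that all these plays terminate and that their labels form a tuple in the set.

An *instance* is a board game with a set $W$ of tuples, such that Eloise forces $W$ or Abelard forces its complement. That player is the *winner*.

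**Lemma 5.1.** *Deciding the winner of an instance is Tower-hard.*

*Proof.* Let $X_0=\{0,1\}$ and $X_{h+1}=2^{X_h}$. Consider prenex sentences $\Phi$ in which each variable ranges over some $X_h$. The atoms are $z\in a$, for variables of consecutive levels, and $z=1$, for variables of level $0$. Deciding the truth of such sentences is Tower-hard [14, 20]; see [12] for the generic reduction. Let $H$ be the largest level in $\Phi$. We write $\bar P$ for the opponent of player $P$.

*Rounds.* There is first one round for each quantifier of $\Phi$, and then a control block. A *control block* is a sufficiently long alternating sequence of rounds. Phases $h=H-1,\dots,0$ follow. Phase $h$ consists of, in this order:

1. a control block;
2. a round $fill_h(P)$ for each player $P$;
3. a round $fresh_h(P)$ for each player $P$;
4. a control block;
5. a round $open_h(P)$ for each player $P$;
6. a control block.

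*Stores.* We define a board $B_h(P,r)$, called a store of level $h$, which is owned by $P$ and written in $P$'s round $r$. The store $B_0(P,r)$ is a vertex of round $r$ with two terminal successors, $0$ and $1$. The store $B_{h+1}(P,r)$ is a cycle through three vertices, starting at the first. Each has one exit.

- The *entry* vertex belongs to round $open_h(P)$. Its exit leads to a vertex of round $r$, which chooses a bit. Each bit leads to its own copy of $B_h(P,r)$.
- The *length* vertex belongs to round $r$. Its exit leads to a terminal called *end*.
- The *slot* vertex belongs to round $open_h(\bar P)$. Its exit leads to a copy of $B_h(\bar P,fill_h(\bar P))$.

Taking the exit at an entry or slot vertex is called *opening* it. All terminals have distinct labels. So the final label records which kinds of exit were taken and which bits were chosen, but not how often each cycle was traversed. Stores have size $2^{O(h)}$.

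At each track that enters a store, the strategy of its writing round defines a *code*. A code of level $0$ is a bit. A code of level $h+1$ is a nonempty, possibly infinite, list of entries. There is one entry for each visit to the entry vertex before the strategy chooses *end*, and it consists of a bit and a code of level $h$. A list with $n$ entries has $n-1$ slots, whose codes are written later by the owner's opponent. By perfect recall, these codes can be chosen independently of each other.

Every code of level $0$ is *valid*, and its value is its bit. A code of level $h+1$ is valid if it has exactly $|X_h|$ entries, and their codes are valid with pairwise distinct values. Its value is then the set of the values whose entries carry bit $1$.

*Boards.* Each variable of $\Phi$ has a store of its level, owned by the player of its quantifier and written in that quantifier's round. For each $h<H$ and each $P$ there is a store $B_h(P,fresh_h(P))$, which holds $P$'s *fresh code* of level $h$.

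The last board is a finite tree, the *control board*, on which the choices listed below are made. Along each branch its vertices belong to increasing rounds of the control blocks, so these choices are ordinary sequential moves. They refer to a code by a board and a level. This means the code at the track where the play of that board enters a store of that level.

*Disputes.* A dispute is a claim together with a claimant. A player is *right* if he or she is the claimant of a true claim or the opponent of a false one. There are four kinds.

- $\mathsf{Val}_h(a)$: the code $a$ is valid. The claimant is its owner.
- $\mathsf{Eq}_h(a,b)$: the codes $a$ and $b$, assumed valid, have the same value. Either player may be the claimant.
- $\mathsf{Ent}_h(a,z,B)$: some entry of the level-$(h+1)$ code $a$ has its bit in $B$ and holds a valid code with the value of $z$. Here $z$ is assumed valid. The claimant is the owner of $a$.
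- $\mathsf{Slot}_h(a,z)$: some slot of $a$ holds a valid code with the value of $z$. Again $z$ is assumed valid. The claimant is the opponent of the owner of $a$.

We say that $C$ *asserts bit $\beta$ for $z\in a$* to mean the dispute $\mathsf{Ent}_h(a,z,\{\beta\})$ if $C$ owns $a$, and $\mathsf{Ent}_h(a,z,\{1-\beta\})$ otherwise. For valid $a$ and $z$, player $C$ is right iff $\beta$ is the truth value of $z\in a$.

*Rules.* In the first control block, the players in turn may challenge a variable of the opponent. The first challenge starts $\mathsf{Val}$ for its code. If nobody challenges, they play the usual evaluation game on the matrix of $\Phi$ down to a literal. A literal of level $0$ is decided by the terminal of its store. For $z\in a$ or $z\notin a$, Eloise asserts bit $1$ or $0$, respectively.

Phase $h$ applies the following rules. A dispute of lower level waits for its phase.

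- $\mathsf{Val}_{h+1}(a)$, with owner $P$. In the first control block, $\bar P$ chooses *cover* or *size*. After *cover*, $z$ is the fresh code of $\bar P$, and $P$ chooses $\mathsf{Val}_h(z)$ or $\mathsf{Ent}_h(a,z,\{0,1\})$. After *size*, $z$ is the fresh code of $P$, and $\bar P$ chooses $\mathsf{Val}_h(z)$ or $\mathsf{Slot}_h(a,z)$. These choices are made in the second control block.
- $\mathsf{Eq}_{h+1}(a,b)$, with claimant $C$. Let $z$ be the fresh code of $\bar C$. In the second control block, $C$ either chooses $\mathsf{Val}_h(z)$ or names a bit $\beta$. In the latter case $\bar C$ picks $c\in\{a,b\}$, and $C$ asserts bit $\beta$ for $z\in c$.
- $\mathsf{Ent}_h$ or $\mathsf{Slot}_h$, with claimant $C$. If the play leaves the cycle of $a$ through an opening by $\bar C$, then $\bar C$ loses. If it leaves through *end*, or through an entry whose bit is not in $B$, then $C$ loses. Otherwise $C$ has opened a code $e$. In the third control block, $\bar C$ chooses $\mathsf{Val}_h(e)$ or $\mathsf{Eq}_h(e,z)$, with claimant $C$.

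Finally, $\mathsf{Val}_0$ is won by the claimant, and $\mathsf{Eq}_0$ is decided by comparing two terminals. The first verdict in phase order is final. It is a function of the terminal labels, and this defines $W$. The construction takes elementary time.

*Correctness.* Let $P$ be the winner of the evaluation game of $\Phi$. Player $P$ writes only valid codes. In the variable rounds, $P$ follows a winning strategy for $\Phi$, treating an invalid code of $\bar P$ as having some fixed value. Then $P$ challenges an invalid variable if there is one, and otherwise follows the winning strategy down to a literal.

From then on $P$ maintains three properties: $P$ is right, all codes assumed valid are valid, and the list in any $\mathsf{Ent}$ dispute is finite. We check each case.

- *$\mathsf{Val}_{h+1}(a)$ and $P$ owns $a$.* After *cover*, $P$ chooses $\mathsf{Val}_h(z)$ if $z$ is invalid, and $\mathsf{Ent}_h$ otherwise. After *size*, the $|X_h|-1$ slots miss some value, and $P$ writes that value as $z$.
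- *$\mathsf{Val}_{h+1}(a)$ and $\bar P$ owns $a$.* Then $a$ is invalid. If it has more than $|X_h|$ entries, $P$ chooses *size* and writes all values of $X_h$ into the slots. Then $P$ chooses $\mathsf{Val}_h(z)$ if $z$ is invalid, and $\mathsf{Slot}_h$ otherwise. If $a$ has at most $|X_h|$ entries, some value is not held by any valid entry. Then $P$ chooses *cover* and writes that value as $z$.
- *$\mathsf{Eq}_{h+1}(a,b)$.* As claimant, $P$ chooses $\mathsf{Val}_h(z)$ if $z$ is invalid, and otherwise names the common truth value of $z\in a$ and $z\in b$. As opponent, $P$ writes an element of the symmetric difference. If a bit is named, $P$ picks the code for which it is wrong.
- *$\mathsf{Ent}_h$ or $\mathsf{Slot}_h$.* As claimant, $P$ opens a witness. As opponent, $P$ opens nothing in this list. Unless $\bar P$ loses at once, the opened code is invalid or has the wrong value, and $P$ chooses accordingly.

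It remains to ensure termination. In every list of $\bar P$ other than the one currently in an $\mathsf{Ent}$ or $\mathsf{Slot}$ dispute, $P$ opens the first slot, if there is one. The lists of $P$ are finite. A disputed list of $\bar P$ is finite in an $\mathsf{Ent}$ dispute, and $P$ opens it in a $\mathsf{Slot}$ dispute. So every play leaves every cycle that it enters, and $P$ is the winner of the instance. ∎

### 5.2 Two Boards and Three Labels

Let $Z=\{a,b,c\}$ be the poset whose only strict inequality is $b<c$.

**Lemma 5.2.** *Deciding the winner remains Tower-hard for instances with two boards, in each of the following cases:*

1. *the labels lie in $Z$, and $W$ is upward closed in $Z\times Z$;*
2. *the labels lie in a three-element set, and $W$ is equality.*

*Proof.* *Two boards.* Given an instance, append a round of Eloise and then a round of Abelard. On the first new board, Abelard selects one of the old boards, say the $i$-th, and the play continues there. A terminal with old label $u$ gets the label $(i,u)$. On the second new board, Eloise selects a tuple $w$ of old labels. She wins if $w\in W$ and $w_i=u$.

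If Eloise won the old instance, she announces the true tuple. If Abelard won it, the announced tuple is outside $W$ or is wrong at some $i$, which he selects. So the winner is unchanged.

*One reduction step.* For a poset $P$, let $J(P)$ be the set of its nonempty proper down-sets, ordered by inclusion. Suppose that the two boards have labels in $J(P)$. Append one round. In it, a terminal $I$ of the first board becomes a choice of $p\in I$. A terminal $I'$ of the second board becomes a choice of $q\in P\setminus I'$. We have
$$I\not\subseteq I'\iff q\le p\text{ for some }p\in I,\ q\notin I'.$$
Give the new round to Eloise if $W$ is $\not\subseteq$, and to Abelard if $W$ is $\subseteq$. After swapping the boards, we obtain an instance with the same winner whose relation is $\le$ or $\not\le$ on $P$, respectively.

*Iteration.* In the following table, the poset in each row embeds into $J$ of the poset in the previous row. The right column lists generators of the down-sets used for the next row, with $\langle\cdot\rangle$ denoting downward closure. We write $A_n$ for the antichain with $n$ elements.

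| Poset | Down-sets forming the next poset |
|---|---|
| $Z$: $a$; $b<c$ | $\langle a\rangle,\langle a,b\rangle,\langle b\rangle,\langle c\rangle$ |
| $p<q>r<s$ | $\langle s\rangle$; $\langle p\rangle\subset\langle p,r\rangle\subset\langle q\rangle$ |
| $a$; $b_1<b_2<b_3$ | $\langle a\rangle\subset\langle a,b_1\rangle$; $\langle b_2\rangle\subset\langle b_3\rangle$ |
| $a_1<a_2$; $b_1<b_2$ | $\langle a_2\rangle,\langle a_1,b_1\rangle,\langle b_2\rangle$ |
| $A_3$ | all six nonempty proper subsets |
| $1,2,3,12,13,23$ under inclusion | $\langle12\rangle,\langle13\rangle,\langle23\rangle,\langle1,2,3\rangle$ |
| $A_4$ | all two-element subsets |

For $n\ge4$, the larger antichain $A_{\binom n2}$ embeds into $J(A_n)$. So the sequence continues through arbitrarily large antichains.

Now take any relation $W\subseteq U\times U'$. Choose an antichain $A_n$ in the sequence large enough to contain $U$ and two further points, one of which we call $*$. Map $u\in U$ to $\{u\}$, and map $u'\in U'$ to $\{u:(u,u')\in W\}\cup\{*\}$. This represents $W$ as $\subseteq$ on $J(A_n)$. Applied to the complement of $W$, it represents $W$ as $\not\subseteq$.

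Each reduction step switches between an order and its negation. By choosing the starting representation with the right parity, we can end with $\le$ on $Z$, or with $\le$ on $A_3$. The whole transformation is elementary.

The order on $A_3$ is equality, which gives case 2. For case 1, exchange the labels $b$ and $c$ on the first board. This reverses the order of $Z$ in the first argument, so $W$ becomes upward closed. ∎

### 5.3 Gap Amplification

Fix an inseparable connective $(Y,N)$. Then $k\ge2$, and both sets are nonempty.

Given irreflexive relations $\succ_i$ on $O_i$ for $i=1,\dots,k$, write $o\succ o'$ if $o_i\succ_io'_i$ for some $i$. Call $\succ$ a *cover* if $y\succ n$ for all $y\in Y$ and $n\in N$.

**Lemma 5.3.** *For every cover $\succ$ there is a map $e:Z\to O$ such that $e(z)\succ e(z')$ whenever $z\not\le z'$.*

*Proof.* Suppose first that three of the relations are nonempty, say $\delta_i\succ_i\varepsilon_i$ for $i=1,2,3$. Take three vectors, each having $\delta_i$ in one of these coordinates and $\varepsilon_i$ in the other two. Each of them is $\succ$ the other two, which suffices.

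Otherwise we may assume that $\succ_i$ is empty for $i\ge3$, and we display only the first two coordinates. Suppose that $\delta\succ_2\varepsilon$. Either of the following configurations in $\succ_1$ suffices, and likewise with the coordinates exchanged.

- A *two-cycle* $\alpha\succ_1\beta\succ_1\alpha$. Take $e(a)=(\alpha,\varepsilon)$, $e(b)=(\beta,\varepsilon)$ and $e(c)=(\beta,\delta)$.
- A *triangle* $\alpha\succ_1\beta\succ_1\gamma$ with $\alpha\succ_1\gamma$. Take $e(a)=(\alpha,\varepsilon)$, $e(b)=(\gamma,\delta)$ and $e(c)=(\beta,\delta)$.

The product of the first two projections of $Y$ defines a pair condition containing $Y$. By inseparability, it meets $N$. So there are
$$(n_1,n_2)\in N,\qquad(n_1,p)\in Y,\qquad(q,n_2)\in Y.$$
Pair conditions are closed under complement, so the same argument gives
$$(y_1,y_2)\in Y,\qquad(y_1,r)\in N,\qquad(s,y_2)\in N.$$
Since $\succ$ is a cover and each $\succ_i$ is irreflexive, $y_2\succ_2r$ and $y_1\succ_1s$. In particular, both relations are nonempty. Also $(y_1,y_2)\succ(n_1,n_2)$, and by symmetry we may assume $y_1\succ_1n_1$.

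From $(n_1,p)\succ(y_1,r)$ we get $n_1\succ_1y_1$, which is a two-cycle, or else $p\succ_2r$. From $(n_1,p)\succ(s,y_2)$ we get $n_1\succ_1s$, which gives the triangle $y_1,n_1,s$, or else $p\succ_2y_2$. In the remaining case $p,y_2,r$ is a triangle in $\succ_2$. ∎

*Proof of the lower bound in Theorem 3.3.* Take an instance as in Lemma 5.2(1). Make one copy of its two boards for each cover $\succ$, all using the same rounds. In the copy for $\succ$, replace each label $z$ by the vector $e(z)$ from Lemma 5.3.

A *result* $\mathbf a$ assigns a vector $\mathbf a^B\in O$ to every board $B$. Let $\mathcal Y$ be the set of results that come, in every copy, from a pair in $W$. Let $\mathcal N$ be the set of those that come, in every copy, from a pair outside $W$. The winner can play a winning strategy separately in each copy. So Eloise forces $\mathcal Y$ or Abelard forces $\mathcal N$, according to who won the original instance.

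*Routings.* A *routing* $r$ assigns to each goal $i$ either a board or a constant in $O_i$. It turns a result $\mathbf a$ into a vector $r(\mathbf a)\in O$, whose $i$-th coordinate is $\mathbf a^{r(i)}_i$ or that constant.

**Claim.** *For all $\mathbf a\in\mathcal Y$ and $\mathbf b\in\mathcal N$ there is a routing $r_{\mathbf a,\mathbf b}$ that sends $\mathbf a$ into $Y$ and $\mathbf b$ into $N$.*

Define $\alpha\succ_i\beta$ to hold if $\alpha\ne\beta$ and no board $B$ has $\mathbf a^B_i=\alpha$ and $\mathbf b^B_i=\beta$. By this definition, no board satisfies $\mathbf a^B\succ\mathbf b^B$.

Suppose that $\succ$ were a cover. In its copy, $\mathbf a$ comes from some $(z_1,z_2)\in W$ and $\mathbf b$ from some $(z'_1,z'_2)\notin W$. As $W$ is upward closed, $z_1\not\le z'_1$ or $z_2\not\le z'_2$. Lemma 5.3 then gives a board with $\mathbf a^B\succ\mathbf b^B$, a contradiction.

So there are $y\in Y$ and $n\in N$ such that $y_i\succ_in_i$ fails for every $i$. If $y_i=n_i$, route goal $i$ to this constant. Otherwise route it to a board with $\mathbf a^B_i=y_i$ and $\mathbf b^B_i=n_i$. This proves the claim.

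*The CGS.* The states are a new initial state $s_0$, the vertices of all boards, and one absorbing state labelled $o$ for each $o\in O$. Terminals are made absorbing. A state labelled by a vector $o$ satisfies the atoms $p_{i,o_i}$ for $i=1,\dots,k$. No other atom is true anywhere.

There is one agent for each round, who chooses the successor at the vertices of that round. There are further agents $E,A,I_0,I_1,\dots,I_k$. We take at least two actions, and enough of them to name every successor and every element of $\mathcal Y$ and $\mathcal N$. Surplus actions repeat earlier choices.

At $s_0$, agent $E$ names some $\mathbf a\in\mathcal Y$ and agent $A$ names some $\mathbf b\in\mathcal N$. Suppose there is exactly one $i\ge1$ for which $I_i$ and $I_0$ play different actions. Then the play moves to the root of the board $r_{\mathbf a,\mathbf b}(i)$. If $r_{\mathbf a,\mathbf b}(i)$ is a constant, it moves to an absorbing state with that $i$-th coordinate. If there is no unique such $i$, it moves to the absorbing state of a fixed element of $N$.

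*The sentence.* Let $\wp_0$ quantify one variable for each round, in order, existentially for Eloise and universally for Abelard. The prefix is $\wp_0\,\exists w\,\exists w'\,\exists x_E\,\forall x_A$. Every goal binds the agent of each round to that round's variable, $E$ to $x_E$, and $A$ to $x_A$. Goal $i$ binds $I_i$ to $w'$ and the other agents $I_j$ to $w$. Its formulas are $Fp_{i,\alpha}$ for $\alpha\ge1$.

Each board is entered by a single track, which does not record the actions played at $s_0$. The strategies chosen for $\wp_0$ therefore determine one play on each board, whichever goals are sent there.

If Eloise won the instance, she forces a result $\mathbf a\in\mathcal Y$. She makes $w$ and $w'$ differ at $s_0$ and names $\mathbf a$. Whatever $\mathbf b$ Abelard names, the outcome vector is $r_{\mathbf a,\mathbf b}(\mathbf a)\in Y$.

If Abelard won it, he forces a result $\mathbf b\in\mathcal N$ and names it. If $w$ and $w'$ agree at $s_0$, all goals reach the fixed element of $N$. Otherwise the outcome vector is $r_{\mathbf a,\mathbf b}(\mathbf b)\in N$.

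The reduction is elementary and satisfies the promise. ∎

*Proof of Theorem 3.5.* Take the pair verifier, which is sound and runs in doubly exponential time by Corollary 4.8. Suppose that some sound elementary-time verifier guarantees $Y$ for $R$. Running it on all equivalence relations solves $\mathrm{Gap}(Y,O\setminus R)$ in elementary time. By Theorem 3.3, there is a pair condition $S$ with $Y\subseteq S\subseteq R$.

Whenever Eloise forces $Y$, she forces $S$. The pair verifier then returns $\top$ for the identity relation. Guarantees against $R$ are handled in the same way, using $\mathrm{Gap}(R,N)$. ∎

## 6 Consequences

The first consequence concerns the number of goals that can be achieved.

**Corollary 6.1 (Counting goals).** *Fix $k\ge2$ Boolean goals and integers $0\le s<c\le k$. Consider the problem of distinguishing "Eloise forces at least $c$ goals" from "Abelard forces at most $s$". It is in 2ExpTime if $c=k$ and $s\le1$, or if $s=0$ and $c\ge k-1$. In every other case it is Tower-complete.*

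*Proof.* If $c<k$, every coordinate takes both values on $Y$, so the only conjunctive pair condition containing $Y$ is $O$. If $c=k$, the minimal ones require two goals to hold, and they avoid $N$ iff $s\le1$. Disjunctive conditions are dual. Now apply Theorem 3.3. ∎

Thus, for $k\ge3$, it is Tower-hard even to tell "all but at most one" from "at most one". For the gap between all goals and two goals, neither concurrency nor shared variables are needed.

**Theorem 6.2 (Turn-based games).** *For each $k\ge3$, distinguishing "Eloise forces all $k$ goals" from "Abelard forces at most two" is Tower-hard on turn-based structures. This holds with reachability goals, and with each variable bound to only one agent.*

*Proof.* Take an instance as in Lemma 5.2(2). Make one copy for each three-element set $I\subseteq\{1,\dots,k\}$, and use $I$ as its label set. On the first board of this copy, a terminal labelled $i$ satisfies $p_i$ and every $p_l$ with $l\notin I$. On the second board, a terminal labelled $i$ satisfies every $p_l$ except $p_i$.

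At the initial state one new agent selects a copy. A second new agent then selects one of its two boards. Goal $i$ is $Fp_i$. It binds these two agents to variables $y_i$ and $z_i$, and the round agents as before. The prefix is $\wp_0\,\forall y_1\cdots\forall y_k\,\exists z_1\cdots\exists z_k$.

If Eloise wins the instance, the two labels agree in every copy. Each $p_i$ is then reached on one of the two boards, which $z_i$ selects.

If Abelard wins, the labels differ in every copy. The atom indexed by the second label is then reached on neither board. So every three-element set contains a goal that fails in some copy, and at most two goals fail in no copy. Abelard uses $y_i$ to send each other goal to a copy where it fails. ∎

In particular, the 2ExpTime bound stated in [16] for conjunctions of goals does not hold under the standard semantics. Taking $N=O\setminus Y$ in Theorem 3.3 also settles exact model checking.

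**Corollary 6.3 (Exact verdicts).** *Model checking sentences with a fixed connective $R$ is in 2ExpTime if $R$ is a pair condition, and Tower-complete otherwise.*

For example, comparing two plays by $o_1\ge o_2$, as in dominance, is in 2ExpTime when the outcomes are win and loss. It is Tower-complete when a draw is added. Indeed, with outcomes $0,1,2$ the projections of $R$ are full, while the product of the projections of its complement contains $(1,1)\in R$.

Finally, we consider the three-valued semantics of [3]. Its models may have nondeterministic transitions. The formula $X\psi$ has value $\top$ when $\psi$ has value $\top$ at the next step of every may-play, and a disjunction has value $\top$ when some disjunct does.

**Corollary 6.4.** *Under the three-valued semantics of [3], deciding whether a one-goal sentence has value $\top$ is Tower-hard.*

*Proof.* Take an instance as in Lemma 5.2(2), and mark its terminals by atoms $p_1,p_2,p_3$. Add an initial state whose may- and must-successors are the two roots, under all actions. Let all actions be must-actions, and let all other transitions be both may and must. Let $\flat$ bind each round agent to its variable. The sentence
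$$\wp_0\,\flat\,(XFp_1\lor XFp_2\lor XFp_3)$$
has value $\top$ iff Eloise can make both boards terminate with the same label. ∎

The two-valued problem for these sentences is in 2ExpTime. Passing to the semantics of [3] can therefore raise the complexity non-elementarily.

## 7 Conclusion

For prenex sentences with unrestricted alternation, we have determined which margins of outcomes allow a conclusive verdict in elementary time. They are exactly those that contain a conjunction or disjunction of two single-goal conditions. One abstraction provides all of these guarantees, and no choice of clustering lets an elementary-time verifier provide another.

These are worst-case results, and we have not implemented the abstraction. Two directions remain open: guarantees that also weaken the quantifier prefix, and sentences in which strategies remain in use under nested quantifiers.

## References

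[1] R. Alur, T. A. Henzinger, O. Kupferman. Alternating-time temporal logic. *J. ACM* 49(5), 2002.

[2] L. Barto, J. Bulín, A. Krokhin, J. Opršal. Algebraic approach to promise constraint satisfaction. *J. ACM* 68(4), 2021.

[3] F. Belardinelli, A. Ferrando, W. Jamroga, V. Malvone, A. Murano. Scalable verification of Strategy Logic through three-valued abstraction. *IJCAI*, 2023. arXiv:2310.17219.

[4] P. Bouyer, P. Gardy, N. Markey. Weighted Strategy Logic with Boolean goals over one-counter games. *FSTTCS*, 2015.

[5] J. Brakensiek, V. Guruswami. Promise constraint satisfaction: algebraic structure and a symmetric Boolean dichotomy. *SIAM J. Comput.* 50(6), 2021.

[6] G. Bruns, P. Godefroid. Model checking partial state spaces with 3-valued temporal logics. *CAV*, 1999.

[7] K. Chatterjee, T. A. Henzinger, N. Piterman. Strategy logic. *Inf. Comput.* 208(6), 2010.

[8] L. de Alfaro, P. Godefroid, R. Jagadeesan. Three-valued abstractions of games: uncertainty, but with precision. *LICS*, 2004.

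[9] P. Gardy, P. Bouyer, N. Markey. Dependences in Strategy Logic. *STACS*, 2018. arXiv:1708.05849.

[10] J. Gutierrez, P. Harrenstein, G. Perelli, M. Wooldridge. Nash equilibrium and bisimulation invariance. *Log. Methods Comput. Sci.* 15(3), 2019.

[11] C. C. Harner, R. C. Entringer. Arc colorings of digraphs. *J. Combin. Theory B* 13, 1972.

[12] H. G. Mairson. A simple proof of a theorem of Statman. *Theor. Comput. Sci.* 103(2), 1992.

[13] D. A. Martin. Borel determinacy. *Ann. of Math.* 102(2), 1975.

[14] A. R. Meyer. The inherent computational complexity of theories of ordered sets. *Proc. ICM*, 1974.

[15] F. Mogavero, A. Murano, G. Perelli, M. Y. Vardi. Reasoning about strategies: on the model-checking problem. *ACM Trans. Comput. Log.* 15(4), 2014.

[16] F. Mogavero, A. Murano, L. Sauro. On the boundary of behavioral strategies. *LICS*, 2013.

[17] A. Pnueli, R. Rosner. On the synthesis of a reactive module. *POPL*, 1989.

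[18] S. Schmitz. Complexity hierarchies beyond Elementary. *ACM Trans. Comput. Theory* 8(1), 2016.

[19] S. Shoham, O. Grumberg. Monotonic abstraction-refinement for CTL. *TACAS*, 2004.

[20] R. Statman. The typed λ-calculus is not elementary recursive. *Theor. Comput. Sci.* 9, 1979.
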